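# Born Machines, Predictive State Representations, and Square Roots of Lie Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-observable operator models (NOOMs), the stochastic-process form of uniform Born machines, are a proper subclass of predictive state representations (PSRs). We ask how to tell from the operators of a PSR whether it is a NOOM, and how much memory it then needs. We answer both questions for all stationary ergodic processes whose minimal operators are invertible. Such a process is a NOOM exactly when a Lie algebra attached to its operators has a representation with half the growth rates. The least memory dimension is that of the smallest such representation compatible with the operators. Up to rank 25, this criterion says only that probabilities stay non-negative on the associated connected Lie group. At rank 26 that simpler description fails. A NOOM of rank $n$ in this class never needs memory dimension above $\max\{n,2^{\lfloor n/2\rfloor}\}$, and for every $n$ some $n$-state hidden Markov model attains this value. Consequently, being a NOOM is decidable within the class.

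## 1 Introduction

Srinivasan et al. (2020) relate uniform tensor networks to models of stochastic processes and to weighted automata. Under a non-degeneracy assumption, they identify non-terminating uniform Born machines with the NOOMs of Zhao and Jaeger (2010). They also state that NOOMs do not contain all hidden Markov models (HMMs), and they leave the relative compactness of the models for future work. Statements about classes do not locate an individual process. Here we ask: *given the operators of a PSR, can we recognize whether it is a Born machine, and compute the size of the smallest one?*

Earlier work gives partial information. Unifilar HMMs become Born machines by taking entrywise square roots (Yang et al., 2018). For other HMMs, Sundar and Elliott (2026) first enlarge the alphabet, which amounts to using several Kraus operators per symbol. For models with several Kraus operators, Monràs and Winter (2016) characterize realizability through invariant cones, and Fanizza et al. (2022) find PSRs with no realization. Glasser et al. (2019) and Loconte et al. (2025) prove size separations for non-uniform networks and circuits. To our knowledge, no effective criterion for being a NOOM, and no bound on the size required, was known even for HMMs with positive entries and an invertible transition matrix.

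The closest tools come from ergodic theory, where stationary Born machines are called Kusuoka measures. Morris (2016, Theorem 9) shows that two matrix equilibrium states coincide exactly when suitable powers of the norms of their matrix products are comparable. Piraino (2018) treats HMMs and Kusuoka measures in a common framework. Our Lemma 1 is a version of these known facts. The idea of studying such measures through a Zariski closure also comes from this literature; Morris and Sert (2019) use it to determine when they are Bernoulli.

**Summary of Contributions** Section 2 attaches a Lie algebra to every stationary ergodic PSR with invertible minimal operators. In Section 3, we characterize the NOOMs among these processes and determine their least memory dimension. Section 4 compares the criterion with positivity and shows that the two first differ at rank 26. In Section 5, we find the exact worst-case dimension at every rank and deduce decidability. Proofs are in Appendix A. Appendix B shows that no dimension bound exists without invertibility.

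**Notation** The alphabet $\mathcal O$ is finite. For matrices $B_y$ and a word $w=y_1\cdots y_t$, we write $B_w=B_{y_t}\cdots B_{y_1}$. The relations $\lesssim$ and $\asymp$ mean inequality and equality up to positive constant factors. We write $\dagger$ for the conjugate transpose and $\|\cdot\|$ for the operator norm. The growth rate of a matrix $X$ is
$$\eta(X)=\lim_{t\to\infty}t^{-1}\log\|e^{tX}\|,$$
the largest real part of an eigenvalue. Representations are finite-dimensional and complex unless stated otherwise.

## 2 Predictive State Representations and Born Models

Let $P(w)$ be the probability that a process begins with $w$. A PSR computes it as $P(w)=\sigma\tau_wx_0$, with a real row vector $\sigma$, real matrices $\tau_y$ and a real column vector $x_0$. The least possible dimension $n$ is the *rank* of $P$. We always use a minimal PSR. It is unique up to a change of basis, and the vectors $\tau_wx_0$ and the covectors $\sigma\tau_w$ span their spaces. If $P$ is stationary, the transfer operator $\tau=\sum_y\tau_y$ fixes both $\sigma$ and $x_0$.

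**Definition 1 (Nonsingular process).** A process of finite rank is *nonsingular* if it is stationary and ergodic and every operator $\tau_y$ of its minimal PSR is invertible.

An HMM with column-stochastic transition matrix $A$ and emission matrix $C$ has operators $T_y=\operatorname{diag}(C_{y,:})A$. Its minimal PSR is a subquotient of this representation. Hence its stationary process is nonsingular whenever $A$ is irreducible and invertible and $C$ is positive.

**Definition 2 (Born model).** A *Born model* of dimension $d$ consists of matrices $\phi_y\in\mathbb C^{d\times d}$ with $\sum_y\phi_y^\dagger\phi_y=I$, and a density matrix $\rho$. It generates
$$P(w)=\operatorname{tr}(\phi_w\rho\,\phi_w^\dagger).$$
The *Born dimension* $b(P)$ is the least such $d$, or $\infty$ if there is none.

A NOOM is a Born model in which $\rho$ has rank one. Purifying $\rho$ and replacing $\phi_y$ by $\phi_y\otimes I$ turns any Born model into a NOOM. So $P$ is a NOOM exactly when $b(P)<\infty$, and its least NOOM dimension lies between $b(P)$ and $b(P)^2$.

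**The Group of a Process** For nonsingular $P$, let $G$ be the Zariski closure of $\{\tau_w\}$ in $GL_n(\mathbb R)$. This is the set of invertible matrices satisfying every polynomial equation that all the $\tau_w$ satisfy. The Zariski closure of a semigroup of invertible matrices is a group with finitely many connected components. We write $G_0$ for the identity component in the usual topology, $\mathfrak g$ for its Lie algebra, and $\mathfrak s=[\mathfrak g,\mathfrak g]$. We will see that $\mathfrak s$ is semisimple or zero.

## 3 Norm-Observable Operator Models and Square Roots

An amplitude grows at half the exponential rate of its probability. This suggests the following definition.

**Definition 3 (Square root).** A *square root* of $\mathfrak g$ is a homomorphism of real Lie algebras $\pi:\mathfrak g\to\mathbb C^{d\times d}$, with $d\ge1$, such that
$$\eta(\pi(X))=\tfrac12\,\eta(X)\qquad\text{for all }X\in\mathfrak g .$$
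It is *stable* if, for every $y$, the representation $X\mapsto\pi(\tau_yX\tau_y^{-1})$ is equivalent to $\pi$.

**Theorem 3.1.** *A nonsingular process is a NOOM if and only if $\mathfrak g$ has a square root. Its Born dimension is the least dimension of a stable square root.*

Nothing is assumed about the competing Born models. Their operators may be singular or reducible.

**Highest Weights** Square roots can be read off from standard tables. Fix a Cartan involution $\theta$ of $\mathfrak s$ and a maximal abelian subspace $\mathfrak a$ of its $(-1)$-eigenspace. Extend $\mathfrak a$ to a Cartan subalgebra $\mathfrak a\oplus\mathfrak t$, with $\theta=1$ on $\mathfrak t$. Order weights lexicographically, taking $\mathfrak a$ first. The *double* of a dominant integral weight $\mu$ is
$$\hat\mu=\mu-\theta\mu ,$$
which equals $2\mu$ on $\mathfrak a$ and vanishes on $\mathfrak t$. Let $\lambda$ be the highest weight of any irreducible $\mathfrak s$-submodule of $\mathbb C^n$.

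**Theorem 3.2.** *A nonsingular process is a NOOM if and only if $\lambda$ is a double. Equivalently, $\lambda$ is a non-negative integer combination of the doubles $\hat\omega_i$ of the fundamental weights.*

| $\mathfrak s$ and its action | Is $\lambda$ a double? |
|---|---|
| $0$ | Yes, of the trivial representation |
| $\mathfrak{sl}_d(\mathbb C)$ on Hermitian matrices | Yes, of $\mathbb C^d$ |
| $\mathfrak{so}(1,n-1)$ on $\mathbb R^n$, $n\ge 3$ | Yes, of a spin representation |
| $\mathfrak{sl}_n(\mathbb R)$ on $\mathbb R^n$, $n\ge2$ | No |
| $\mathfrak f_{4(-20)}$ on $\mathbb R^{26}$ | No |

## 4 Born Models and the Negative Probability Problem

NOOMs were designed so that no word receives a negative probability. They obey a stronger constraint, which extends to inverses and fractional powers of words. Call a nonsingular process *group-positive* if
$$\sigma gx_0\ge0\qquad\text{for all }g\in G_0 .$$

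**Theorem 4.1.** *Every nonsingular NOOM is group-positive. Every group-positive nonsingular process of rank at most 25 is a NOOM. There is a 26-state HMM with two symbols and positive entries whose stationary process is nonsingular and group-positive but is not a NOOM.*

The proof uses the classical link between invariant cones and spherical representations (Vinberg, 1980; Benoist, 2000). The example comes from the isometry group of the octonionic hyperbolic plane. Saunderson (2021) uses octonions in a related way, to construct a convex form that is not a sum of squares.

**Corollary 4.1.** *Fix $n\ge2$ and $|\mathcal O|\ge2$. For Lebesgue almost every $(A,C)$, the $n$-state HMM is not a NOOM for any initial distribution.*

This strengthens Theorem 4.2 of Srinivasan et al. (2020), and does not rely on it. Their argument excludes a NOOM whenever a predictive state is a proper convex combination of two earlier ones. That test is not valid in general. Take a three-state Markov chain with positive transition columns $p_1\ne p_2$ and $p_3=(p_1+p_2)/2$. Along the word $123$, the third predictive state is the midpoint of the first two. Yet the operators $\phi_y=\sqrt{p_y}\,e_y^T$, with entrywise square roots, give a NOOM.

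## 5 Hidden Markov Models and the Size of Born Models

A Born model of dimension $d$ has rank at most $d^2$. In the other direction the cost is exponential, and we can determine it exactly.

**Theorem 5.1.** *Every nonsingular NOOM $P$ of rank $n$ satisfies*
$$b(P)\le\max\{n,\,2^{\lfloor n/2\rfloor}\}.$$
*For every $n$, equality holds for the stationary process of some $n$-state HMM with two symbols.*

An $n$-state HMM can always run on an $n$-level quantum memory if several Kraus operators per symbol are allowed. So insisting on one operator per symbol can cost exponentially more, even when it is possible.

**Corollary 5.1.** *It is decidable whether a weighted automaton with rational entries is equivalent to a NOOM, provided its minimal form has the following properties: every $\tau_y$ is invertible, $1$ is a simple eigenvalue of $\tau$, $\sigma\tau=\sigma$, $\tau x_0=x_0$, and $\sigma x_0=1$.*

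These properties can be checked by linear algebra. The algorithm needs no promise that the automaton takes non-negative values, and no bound on the size of the NOOM.

## 6 Conclusion

We have determined which nonsingular processes are Born machines, the memory each one needs, and the worst case at every rank. Whether a model exists depends only on the action of $\mathfrak s$, and not on the particular operators that generate it.

We have not characterized processes with singular operators. Appendix B shows that they behave differently: already at rank three, their Born dimension can be finite and arbitrarily large.

## Appendix A Proofs of Theorems

We begin by reducing equality of processes to a comparison of norms.

**Lemma 1** (cf. Morris, 2016; Piraino, 2018). *Let $P$ be stationary and ergodic, of rank $n$.*

1. *The Cesàro means of $\tau^t$ converge to $x_0\sigma$, the $\tau_w$ span $\mathbb R^{n\times n}$, and $P(w)\asymp\|\tau_w\|$.*
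2. *If $P$ has a Born model of dimension $d$, it has one of dimension at most $d$ with $\rho$ positive definite.*
3. *If matrices $B_y\in\mathbb C^{d\times d}$ satisfy $\|B_w\|^2\asymp P(w)$, then $b(P)\le d$.*

*Proof.* (1) By ergodicity, the Cesàro means of $\sigma\tau_v\tau^t\tau_ux_0$ tend to $P(u)P(v)$. Minimality gives the first claim. The span of the $\tau_w$ therefore contains every $\tau_ux_0\sigma\tau_v$, and these span all matrices. Also by minimality, each entry of $\tau_w$ is a fixed linear combination of finitely many numbers $P(uwv)$. These lie in $[0,P(w)]$ by stationarity, so $\|\tau_w\|\lesssim P(w)$. The reverse bound is clear.

(2) Put $\Phi(Z)=\sum_y\phi_yZ\phi_y^\dagger$. By stationarity, every $\Phi^t(\rho)$ generates $P$, and so does their Cesàro limit $\rho_*$. Since $\Phi(\rho_*)=\rho_*$, the range of $\rho_*$ is invariant under each $\phi_y$. Restrict to it.

(3) Put $\Phi(Z)=\sum_yB_yZB_y^\dagger$. Then $\operatorname{tr}\Phi^t(I)\asymp1$, so the powers of the positive map $\Phi$ are bounded. Their Cesàro means converge to a positive idempotent $\Pi$ with $\Phi\Pi=\Pi\Phi=\Pi$. Let $\rho=\Pi(I)$ and $E=\Pi^*(I)$, so that $\operatorname{tr}(E\rho)=\operatorname{tr}\Pi(I)>0$. Then
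$$Q(w)=\operatorname{tr}(EB_w\rho B_w^\dagger)/\operatorname{tr}(E\rho)$$
is a stationary process with $Q\lesssim P$. Ergodicity forces $Q=P$. Finally, $\sum_yB_y^\dagger EB_y=E$. So the $B_y$ descend to $\mathbb C^d/\ker E$, where they are normalized for the inner product defined by $E$. With the normalized image of $\rho$, they form a Born model of $Q$. ∎

**Conventions** From now on $P$ is nonsingular. Let $G_1$ be the group generated by $G_0$ and the $\tau_y$. Let $F$ be a finite set of representatives for $G_1/G_0$.

By Lemma 1, $G_1$ acts irreducibly on $\mathbb C^n$. If $U$ is an irreducible $\mathfrak g$-submodule, it follows that $\mathbb C^n=\sum_{f\in F}fU$. Thus $\mathfrak g$ acts completely reducibly, and $\mathfrak g=\mathfrak z\oplus\mathfrak s$ with $\mathfrak z$ central and $\mathfrak s$ semisimple or zero.

A completely reducible real algebraic group is closed under transposition for some inner product (Mostow, 1955). Fix such an inner product. Then $\mathfrak g=\mathfrak k\oplus\mathfrak p$ splits into skew and symmetric parts. Moreover $G_0=K\exp\mathfrak p$, where $K=\exp\mathfrak k$ is compact and is a deformation retract of $G_0$. We take $\theta X=-X^T$.

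We also use the standard fact that a homomorphism of real algebraic groups with Zariski-dense image is surjective on Lie algebras.

### Proof of Theorem 3.1

**From a Born model to a stable square root.** Take a Born model of dimension $d$, with $\rho$ positive definite. All $P(w)$ are positive by Lemma 1, so no $\phi_w$ vanishes. Choose a word $u$ for which $\phi_u$ has least rank, and let $E$ be its range.

For every word $z=wu$, the matrix $\phi_z=\phi_u\phi_w$ maps $E$ into $E$. Its restriction $\psi_z$ is invertible, since $\phi_z\phi_u$ cannot have smaller rank than $\phi_u$. Put $x_1=\tau_ux_0$ and $\rho_1=\phi_u\rho\phi_u^\dagger$, which is positive definite on $E$.

Let $H$ be the real Zariski closure of the semigroup of pairs $(\tau_z,\psi_z)$ in $GL_n(\mathbb R)\times GL(E)$. The two expressions for $P(uz)$ give a polynomial identity, which persists on $H$:
$$\sigma gx_1=\operatorname{tr}(h\rho_1h^\dagger)\qquad\text{for all }(g,h)\in H.\tag{1}$$
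Hence $\|h\|^2\lesssim\|g\|$.

Conversely, the vectors $\tau_zx_1$ and the covectors $\sigma\tau_z$ span their spaces, by Lemma 1 and the invertibility of $\tau_u$. So $\|g\|$ is bounded by a constant times the largest of finitely many numbers $|\sigma\tau_zg\tau_{z'}x_1|$. By (1), each of these is $\lesssim\|h\|^2$. Thus
$$\|g\|\asymp\|h\|^2\qquad\text{on }H.\tag{2}$$

The projection $H\to G$ has Zariski-dense image, because the image contains every $\tau_u\tau_w$. It therefore maps the Lie algebra $\mathfrak h$ onto $\mathfrak g$, and its image contains $G_1$. By (2), its kernel is compact. Let $\mathfrak n$ be the Lie algebra of the kernel.

The form
$$\big((X,Y),(X',Y')\big)\mapsto\operatorname{Re}\operatorname{tr}(YY')$$
on $\mathfrak h$ is invariant under conjugation by $H$. It is negative definite on $\mathfrak n$, by compactness. So $\mathfrak n^\perp$ is an $H$-invariant complement to $\mathfrak n$, and in particular an ideal. It is therefore the graph of a representation $\pi$ of $\mathfrak g$ on $E$.

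Applying (2) to $(e^{tX},e^{t\pi(X)})$ shows that $\pi$ is a square root. Invariance of the graph gives $\pi(gXg^{-1})=h\pi(X)h^{-1}$ for $(g,h)\in H$. So $\pi$ is stable, and its dimension is at most $d$.

For later use, applying (1) to $g\tau_u^{-1}$ gives
$$\sigma gx_0>0\qquad\text{for all }g\in G_1.\tag{3}$$

**From a stable square root to a Born model.** Replace $\pi$ by the direct sum of its distinct composition factors $(\pi_j,W_j)$, $j\in J$. This is still a stable square root, and it is no larger. The group $G_1$ permutes $J$ by the rule $\pi_{gj}(g\,\cdot\,g^{-1})\cong\pi_j$, and $G_0$ acts trivially.

Call an invertible $h$ a *lift* of $g\in G_1$ if $h\pi(X)h^{-1}=\pi(gXg^{-1})$ for all $X$. Lifts exist and map $W_j$ onto $W_{gj}$. By Schur's lemma, they are unique up to one scalar on each $W_j$. We will choose the moduli of these scalars consistently.

Make the $W_j$ orthogonal, with inner products invariant under the compact real form of $\mathfrak s_{\mathbb C}$ determined by $\theta$. The center acts by scalars on each $W_j$. For $Z\in\mathfrak z\cap\mathfrak k$ these scalars are imaginary, since $\eta(\pm Z)=0$. So $\pi(\mathfrak k)$ consists of skew-Hermitian matrices and $\pi(\mathfrak p)$ of normal matrices.

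Write $g\in G_0$ as $e^Ye^X$, with $Y\in\mathfrak k$ and $X\in\mathfrak p$. Then $h_g=e^{\pi(Y)}e^{\pi(X)}$ is a lift of $g$, and
$$\|h_g\|^2=e^{2\eta(\pi(X))}=e^{\eta(X)}=\|g\|.\tag{4}$$

The functional $\operatorname{Re}\operatorname{tr}\pi_j/\dim W_j$ vanishes on $\mathfrak s$ and on $\mathfrak k$. Since $G_0$ retracts onto $K$, it integrates to a homomorphism $\chi_j:G_0\to\mathbb R$. These satisfy $\chi_{gj}(gxg^{-1})=\chi_j(x)$ for $g\in G_1$.

For $g\in G_1$ and $f\in F$, let $f_g\in F$ represent the coset $gfG_0$. Define
$$c(g,j)=\frac1{|F|}\sum_{f\in F}\chi_{f^{-1}j}\big(f_g^{-1}gf\big).$$
The map $f\mapsto f_{g'}$ permutes $F$, and $f_{g'}^{-1}g'j=f^{-1}j$. It follows that
$$c(gg',j)=c(g,g'j)+c(g',j).$$
Also $c(g,j)=\chi_j(g)$ for $g\in G_0$.

Call a lift $h$ of $g$ *balanced* if, in orthonormal bases,
$$|\det(h:W_j\to W_{gj})|=e^{c(g,j)\dim W_j}\qquad\text{for all }j.$$
Every $g$ has a balanced lift, and products of balanced lifts are balanced. Two balanced lifts of the same element differ by a unitary. The lifts $h_g$ in (4) are balanced.

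Choose balanced lifts $B_y$ of $\tau_y$ and $L_f$ of $f\in F$. For a word $w$, write $\tau_w=fg$ with $f\in F$ and $g\in G_0$. Then
$$\|B_w\|^2=\|L_fh_g\|^2\asymp\|g\|\asymp\|\tau_w\|\asymp P(w).$$
Lemma 1 gives $b(P)\le\dim\pi$.

Finally, if $\pi$ is any square root, then $X\mapsto\bigoplus_{f\in F}\pi(f^{-1}Xf)$ is a stable one. ∎

### Proof of Theorem 3.2

Write $W_\mu$ for the irreducible $\mathfrak s$-module with highest weight $\mu$. Call it *spherical* if it has a nonzero vector killed by $\mathfrak k\cap\mathfrak s$. We use the Cartan–Helgason theorem (Helgason, 1984, Chapter V, Theorem 4.1):

> $W_\lambda$ is spherical if and only if $\lambda|_{\mathfrak t}=0$ and $\langle\lambda,\beta\rangle/\langle\beta,\beta\rangle\in\mathbb Z$ for every restricted root $\beta$.

Choose the irreducible $\mathfrak g$-submodule $U$ to have highest weight $\lambda$. The modules $fU$ are twists of $U$ by automorphisms of $\mathfrak s$. Our choices of $\theta$, $\mathfrak a$, $\mathfrak t$ and positive roots are unique up to inner automorphism. So the $fU$ are all spherical or all not, and their highest restricted weights have the same length for the Killing form.

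Suppose $P$ is group-positive. The vector $\int_Kkx_0\,dk$ is fixed by $K$, and $\sigma$ is positive on it because $\sigma x_0=1$. Hence
$$P\text{ group-positive}\ \Longrightarrow\ U\text{ spherical}.\tag{5}$$

**Necessity.** Let $P$ be a NOOM and let $\pi$ be any square root. By (3) and (5), $\lambda|_{\mathfrak t}=0$.

On $\mathfrak a$, the growth rate in a representation is the support function of the convex hull of its restricted weights. So this polytope for $\mathbb C^n$ is twice the polytope for $\pi$. In any such polytope, a dominant point of greatest length is the highest restricted weight of an irreducible summand. For $\mathbb C^n$, the point $\lambda|_{\mathfrak a}$ is dominant and of greatest length. Therefore
$$\pi|_{\mathfrak s}\text{ contains some }W_\mu\text{ with }\hat\mu=\lambda.\tag{6}$$

**Sufficiency.** Let $\lambda=\hat\mu$, and let $\mathfrak z$ act on $U$ by the character $\zeta$. Extend $W_\mu$ to a representation $\pi_0$ of $\mathfrak g$ by letting $\mathfrak z$ act by $\frac12\operatorname{Re}\zeta$.

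Every element of the simply connected group of $\mathfrak s$ has a Cartan decomposition $k\,e^ak'$, with $a\in\mathfrak a$ dominant. For inner products invariant under the compact form, its norms on $U$ and $W_\mu$ are $e^{\lambda(a)}=e^{2\mu(a)}$ and $e^{\mu(a)}$. Applying this along one-parameter subgroups gives
$$2\eta(\pi_0(X))=\eta(X|_U)\qquad\text{for all }X\in\mathfrak g.\tag{7}$$
Since the $fU$ span $\mathbb C^n$, the representation $\bigoplus_f\pi_0(f^{-1}\cdot f)$ is a square root. Theorem 3.1 applies. ∎

### Facts about simple Lie algebras

The remaining proofs use the Satake diagrams of real simple Lie algebras (Araki, 1962). Black nodes are the simple roots that vanish on $\mathfrak a$. White nodes carry an involution $i\mapsto i'$, drawn as arrows. For a white node,
$$\hat\omega_i=\omega_i+\omega_{i'},$$
and the two fundamental modules have equal dimension. A weight vanishing on $\mathfrak t$ has the form $\sum_{i\text{ white}}a_i\omega_i$ with $a_i=a_{i'}$.

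Doubles are dominant, since $-\theta$ preserves the set of positive roots that do not vanish on $\mathfrak a$. For a noncompact simple algebra, $\hat\mu=0$ only if $\mu=0$.

Up to isomorphism, the noncompact simple algebras with black nodes are:

- $\mathfrak{su}(p,q)$ with $1\le p\le q-2$, where $i'\ne i$ for every white node;
- $\mathfrak{so}(p,q)$ with $1\le p\le q-3$;
- the *quaternionic* algebras $\mathfrak{sl}_m(\mathbb H)$ with $m\ge3$, $\mathfrak{sp}(p,q)$ with $p,q\geq 1$ and $m=p+q\ge3$, and $\mathfrak{so}^*(2m)$ with $m\ge5$;
- six real forms of $F_4,E_6,E_7,E_8$.

Write $\Delta(\mu)=\dim W_\mu$. For classical algebras, let $N$ be the dimension of the defining complex module.

Weyl's formula reads $\Delta(\mu)=\prod_{\alpha>0}(1+\langle\mu,\alpha\rangle/\langle\delta,\alpha\rangle)$, where $\delta$ is half the sum of the positive roots. Expanding it gives $\Delta(\mu+\nu)\le\Delta(\mu)\Delta(\nu)$. It also gives
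$$\Delta(\mu+\nu)\ge\Delta(\mu)+\Delta(\nu),\tag{8}$$
provided $\nu\ne0$ and $\mu$ is positive on at least two positive roots. Indeed, the unmixed terms sum to $\Delta(\mu)+\Delta(\nu)-1$, some mixed term is positive, and dimensions are integers. The proviso holds for all nonzero dominant $\mu,\nu$ when the complexification is simple of rank at least two.

**Lemma 2.** *For a quaternionic algebra, let $\lambda\ne0$ be dominant integral and vanish on $\mathfrak t$. Then $\Delta(\lambda)\ge2N$. If $\Delta(\lambda)\le25$, then $\lambda$ is a double.*

*Proof.* Here $N=2m$. The white fundamental modules have the following dimensions.

- For $\mathfrak{sl}_m(\mathbb H)$, they are $\binom N{2k}$ with $0<k<m$.
- For $\mathfrak{sp}(p,q)$, they are $\binom N{2k}-\binom N{2k-2}\ge\binom N2-1$ with $1\le k\le\min(p,q)$.
- For $\mathfrak{so}^*(2m)$, they are at least $\binom N2\ge45$, except at spin nodes. If $m$ is even, the white spin node gives $2^{m-1}$. If $m$ is odd, the two spin nodes are paired, and together give at least $2^m$ by (8). Both numbers are at least $\max(32,2N)$.

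With (8), this gives $\Delta(\lambda)\ge2N$. It also leaves only three cases below 26. These are $\omega_2=\hat\omega_1$ and $\omega_4=\hat\omega_5$ for $\mathfrak{sl}_3(\mathbb H)$, of dimension 15, and $\omega_2=\hat\omega_1$ for $\mathfrak{sp}(1,2)$, of dimension 14. ∎

The next lemma supplies our examples.

**Lemma 3.** *Let $S\subset GL_n(\mathbb R)$ be a connected Lie group, closed under transposition. Suppose its Lie algebra $\mathfrak l$ is simple, acts irreducibly on $\mathbb C^n$, and contains a symmetric matrix $X$ with a simple largest eigenvalue.*

*Then some $n$-state HMM with two symbols and positive entries has a nonsingular stationary process of rank $n$ with the following properties, in a suitable basis: the $\tau_y$ are positive multiples of elements of $S$, and $\mathfrak l\subset\mathfrak g\subset\mathfrak l+\mathbb RI$.*

*For $S=SO_0(1,n-1)$ with even $n\ge4$, the $\tau_y$ can instead be taken to be positive multiples of elements of $SR$, where $R$ is a spatial reflection.*

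*Proof.* In the first case put $R=I$. In the second, take $X$ to generate a boost and $R$ to reflect a unit vector in $\ker X$. Let $v$ be the top unit eigenvector of $X$, and work in an orthonormal eigenbasis of $X$.

By irreducibility, each coordinate of $gv$ is a nonzero analytic function of $g\in S$. Choose $g$ so that all coordinates are nonzero. Changing signs of basis vectors makes $gv$ positive. As $t\to\infty$, suitable positive multiples of $ge^{tX}Rg^T$ converge to $(gv)(gv)^T$. Hence a nonempty open subset of $SR$ consists of matrices with positive entries.

We claim that this subset contains an $M$ for which the matrices $M^kXM^{-k}$, $k\ge0$, generate $\mathfrak l$. This condition is Zariski open, so it suffices to satisfy it at one point of the connected complex coset $S_{\mathbb C}R$.

Choose $M_0$ in that coset whose adjoint action is diagonalizable, with simple eigenvalues apart from $1$, and whose eigenvectors for those simple eigenvalues generate $\mathfrak l_{\mathbb C}$. For $R=I$, a generic element of a maximal torus works. In the other case, take $M_0$ with eigenvalues $t_1^{\pm1},\dots,t_{n/2-1}^{\pm1},1,-1$ for generic $t_i$. The eigenvectors in $\mathfrak{so}_n(\mathbb C)=\Lambda^2\mathbb C^n$ then include a basis of $a\wedge\mathbb C^n$, where $a$ is the non-isotropic fixed vector, and this subspace generates.

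The conjugates of $X$ span $\mathfrak l_{\mathbb C}$. So after a generic conjugation of $M_0$, the matrix $X$ has a nonzero component along each of these eigenvectors. By the Vandermonde determinant, they all lie in the span of the $M_0^kXM_0^{-k}$. This proves the claim.

Now put $D=I+e^X$, a positive diagonal matrix. Let $r$ be the Perron eigenvalue of $DM$, and let $L$ be the diagonal matrix formed from its positive left eigenvector. Then $A=r^{-1}LDML^{-1}$ is column-stochastic. Take the diagonals of $D^{-1}$ and $e^XD^{-1}$ as the rows of $C$. The operators of this HMM are conjugate, by $L$, to $M/r$ and $e^XM/r$.

Their Zariski closure contains $e^X$. It then contains every $e^{tX}$, because a real exponential sum that vanishes at all integers vanishes identically. Its Lie algebra thus contains all $M^kXM^{-k}$, and hence $\mathfrak l$. That Lie algebra also normalizes $\mathfrak l$, so it lies in $\mathfrak l+\mathbb RI$ by Schur's lemma. In particular the operators act irreducibly, so this PSR is minimal. ∎

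### Proof of Theorem 4.1

The first statement follows from (3).

**Rank at most 25.** By (5), $U$ is spherical. It is a tensor product of spherical modules of the simple ideals of $\mathfrak s$, each of dimension at most 25. By Theorem 3.2, it suffices to show that the highest weight $\lambda=\sum a_i\omega_i$ of each factor is a double.

- For a compact ideal, $\lambda=0$.
- Suppose there are no black nodes. If $i=i'$, the simple root $\alpha_i$ vanishes on $\mathfrak t$ and is a restricted root. The Cartan–Helgason theorem makes $a_i$ even. Hence $\lambda$ is a sum of weights $\omega_i+\omega_{i'}$.
- For $\mathfrak{su}(p,q)$ with black nodes, the same conclusion holds because no white node is fixed.
- For $\mathfrak{so}(p,q)$ with black nodes, $\lambda=(l_1,\dots,l_p,0,\dots,0)$ with integers $l_i$ in standard coordinates. The restricted roots $e_i-e_j$ force the $l_i$ to have equal parity. If they are even, take $\mu=\lambda/2$. If they are odd, take $\mu=\frac12(l_1,\dots,l_p,1,\dots,1)$.
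- Lemma 2 covers the quaternionic algebras.
- The algebras of types $F_4,E_6,E_7,E_8$ have no nontrivial module of dimension below 26.

**Rank 26.** Let $S$ be the connected group $F_{4(-20)}$ in its real 26-dimensional representation. In standard coordinates, the fundamental weights are
$$e_1+e_2,\qquad 2e_1+e_2+e_3,\qquad \tfrac12(3e_1+e_2+e_3+e_4),\qquad e_1 .$$
Only the last node is white, so $\mathfrak a^*=\mathbb Re_1$. The positive restricted roots are $e_1/2$ and $e_1$.

The representation has highest weight $\lambda=e_1$. Its nonzero weights are the short roots, and only one of them has first coordinate $1$. So Lemma 3 applies and gives a 26-state HMM.

The doubles of the fundamental weights are $2e_1,4e_1,3e_1,2e_1$. Thus $\lambda$ is not a double, and the HMM is not a NOOM.

It remains to prove group-positivity. By the Cartan–Helgason theorem, some real $v\ne0$ is fixed by the maximal compact subgroup of $S$. The polar decomposition gives $\langle v,gv\rangle>0$ for all $g\in S$. So the closed convex cone $\mathcal C$ generated by $Sv$ lies in a half-space. By irreducibility, $\mathcal C$ spans $\mathbb R^{26}$ and contains no line.

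The $\tau_y$ preserve $\mathcal C$, and by Lemma 1 so does $x_0\sigma$. Since $\mathcal C$ contains no line, there is a sign $\varepsilon$ with $\varepsilon\sigma\ge0$ on $\mathcal C$ and $\varepsilon x_0\in\mathcal C$. The group $G_0\subset\mathbb R_{>0}S$ preserves $\mathcal C$, so $\sigma gx_0\ge0$ on $G_0$. ∎

### Proof of Corollary 4.1

The positive HMMs form a connected parameter space of full measure. Name two of the symbols $0$ and $1$. When $A$ is invertible, $T_1T_0^{-1}=e^X$ for a real diagonal $X$ that depends analytically on $C$. As in Lemma 3, the Lie algebra of the Zariski closure contains all $T_0^kXT_0^{-k}$.

Apply Lemma 3 to $SL_n(\mathbb R)$, splitting the symbol $0$ evenly if more symbols are needed. This gives one parameter at which the brackets of these matrices span $\mathfrak{sl}_n(\mathbb R)$. After clearing powers of $\det T_0$, a minor witnessing this is an analytic function of the parameters. It is therefore nonzero almost everywhere.

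At such parameters, with $A$ invertible, the HMM is minimal and $G_0\supset SL_n(\mathbb R)$. This group is transitive on nonzero vectors, so the stationary process is not group-positive. A Born model for any other initial distribution would give one for the stationary process, by Cesàro averaging its initial state. ∎

### Proof of Theorem 5.1

**Lemma 4.** *Let $\mathfrak l$ be a noncompact real simple Lie algebra. Let $o(\mu)$ be the number of inequivalent twists of $W_\mu$ by automorphisms of $\mathfrak l$. Then*
$$o(\mu)\,\Delta(\mu)\le2^{\lfloor\Delta(\hat\mu)/2\rfloor}.$$

*Proof.* For $\mathfrak{sl}_2(\mathbb R)$, this reads $k+1\le2^k$ for $k\ge0$. Exclude that case. Then every nonzero double is positive on at least two positive roots.

Automorphisms act on highest weights by permuting the fundamental weights. So the left side is submultiplicative under addition of weights. The right side is supermultiplicative, by (8). It therefore suffices to treat $\mu=\omega_i$. Put $k=\Delta(\omega_i)$ and $o=o(\omega_i)$.

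*White nodes.* If $\mathfrak l_{\mathbb C}$ is simple, (8) gives $\Delta(\hat\omega_i)\ge2k$. Here $k\ge3$, and $o\le2$ except that $o=3$ is possible when $k=8$. So $ok\le2^k$.

If $\mathfrak l$ is a complex algebra viewed as real, then $\Delta(\hat\omega_i)=k^2$. In this case $o$ is at most $2$, $4$ or $6$ for $k=2$, $k=3$ or $k\ge4$ respectively. So $ok\le2^{\lfloor k^2/2\rfloor}$.

*Black nodes.* Automorphisms preserve the Satake diagram, so $o\le2$. For classical algebras $k\le2^{N-1}$, and it is enough to show $\Delta(\hat\omega_i)\ge2N$. For $\mathfrak{su}(p,q)$, this follows from (8), since the white nodes come in pairs. For the quaternionic algebras, it is Lemma 2.

For $\mathfrak{so}(p,q)$, we have $\hat\omega_i=e_1+\dots+e_p$ at spin nodes, and twice this at other black nodes. The dimensions are $\binom Np$ and at least $2\binom Np$ respectively. These are at least $2N$, except at a spin node with $p=1$. There $\Delta(\hat\omega_i)=N$ and $ok\le2^{\lfloor N/2\rfloor}$, as required.

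For $F_4,E_6,E_7,E_8$, the largest fundamental dimensions are $1274$, $2925$, $365750$ and $6899079264$. The smallest nontrivial dimensions are $26$, $27$, $56$ and $248$. The inequality holds in each case. ∎

**Upper bound.** Write $U=\bigotimes_jU_j$ over the simple ideals $\mathfrak s_j$ of $\mathfrak s$. By Theorem 3.2, the highest weight of each $U_j$ is a double $\hat\mu_j$.

Let $\Omega_j$ be the orbit of $W_{\mu_j}$ under the automorphisms of $\mathfrak s_j$ that preserve the class of $U_j$. Use the trivial module when $U_j$ is trivial, which includes all compact ideals. For isomorphic pairs $(\mathfrak s_j,U_j)$, choose corresponding orbits.

Let $\pi_U$ be the direct sum of all products $\bigotimes_jW_j$ with $W_j\in\Omega_j$, with $\mathfrak z$ acting by $\frac12\operatorname{Re}\zeta$. It satisfies (7). Lemma 4 gives
$$\dim\pi_U\le\prod_j2^{\lfloor\dim U_j/2\rfloor}\le2^{\lfloor\dim U/2\rfloor}.$$

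The subgroup of $G_1$ that preserves the class of the $\mathfrak g$-module $U$ also preserves the class of $\pi_U$. Let $m$ be its index. Then $\mathbb C^n$ contains $m$ inequivalent twists of $U$, so $m\dim U\le n$. The sum of the corresponding $m$ twists of $\pi_U$ is a stable square root. Hence
$$b(P)\le m\,2^{\lfloor\dim U/2\rfloor}.$$
If $\dim U=1$, this is at most $n$. Otherwise $q=\lfloor\dim U/2\rfloor\ge1$, and $m2^q\le2^{mq}\le2^{\lfloor n/2\rfloor}$.

**Attaining $2^{\lfloor n/2\rfloor}$.** For $n\ge3$, apply Lemma 3 to $SO_0(1,n-1)$, using the coset $SR$ when $n$ is even. Here $\lambda=e_1$, and $\hat\mu=2\mu_1e_1$, where $\mu_1$ is the first coordinate of $\mu$. So $\hat\mu=\lambda$ exactly when $W_\mu$ is a spin or half-spin module. The HMM is therefore a NOOM, and by (6) every square root contains such a module.

For odd $n$, the spin module has dimension $2^{(n-1)/2}$. For even $n$, conjugation by $\tau_y$ exchanges the two half-spin modules. A stable square root contains both, so its dimension is at least $2^{n/2}$. Theorem 3.1 gives $b(P)\ge2^{\lfloor n/2\rfloor}$.

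**Attaining $n$.** Let $A$ permute the states cyclically. Emit the symbol $1$ with probability $2/3$ in the first state and $1/2$ in the others. Then $T_1T_0^{-1}=\operatorname{diag}(2,1,\dots,1)$. So the operators act irreducibly, and $\mathfrak g$ consists of all diagonal matrices.

Since $\mathfrak s=0$, the process is a NOOM. The growth rate in a $d$-dimensional representation of an abelian algebra is a maximum of $d$ linear functions. The function $\eta(X)=\max_iX_{ii}$ needs $n$ of them, so $b(P)\ge n$. ∎

### Proof of Corollary 5.1

Suppose the automaton is equivalent to a NOOM. Then it defines a stationary process. The numbers $\sigma\tau_v\tau^t\tau_ux_0$ are probabilities, so the powers of $\tau$ are bounded. Since $1$ is a simple eigenvalue, their Cesàro means converge to $x_0\sigma$. The process is thus ergodic, and hence nonsingular. By Theorem 5.1, it has a Born model of some dimension $d\le\max\{n,2^{\lfloor n/2\rfloor}\}$.

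A Born model is a weighted automaton of dimension $d^2$. It agrees with the given automaton if and only if they agree on all words of length below $n+d^2$. For each $d$, the existence of such a model is therefore a first-order sentence over the reals. Tarski's theorem decides it. ∎

## Appendix B Singular Processes

The following family shows that Theorem 5.1 needs invertibility. The use of an irrational exponent is inspired by the power-cone example of Fanizza et al. (2022).

**Theorem B.1.** *Among stationary ergodic binary processes of rank three, the Born dimension takes arbitrarily large finite values.*

*Proof.* For $\frac14<\beta<\frac12$, define a probability distribution on $j\ge0$ by
$$p(j)=\kappa\,(2^{-j}-\beta^j+4^{-j}),$$
where $\kappa$ normalizes the sum. Let $P_\beta$ be the stationary renewal process in which the number of zeros between consecutive ones has law $p$. It is ergodic and has rank three, with
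$$\tau_0=\operatorname{diag}(\tfrac12,\beta,\tfrac14),\qquad\tau_1=\kappa\,(1,1,1)^T(1,-1,1).$$
Its word probabilities are rational functions of $\beta$. Put $s=\log_2(4\beta)\in(0,1)$. We claim that $P_\beta$ is a NOOM exactly when $s$ is rational.

Suppose $s=k/l$. The polynomial $z^{2l}-z^{2k}+1$ is positive on $\mathbb R$. So it equals $|q(z)|^2$ there, for a complex polynomial $q=\sum_{i=0}^lq_iz^i$ with $q_l\ne0$. Put
$$B_0=\operatorname{diag}\big(2^{\,i/(2l)-1}\big)_{i=0}^l,\qquad B_1=\sqrt\kappa\,(1,\dots,1)^T(q_0,\dots,q_l).$$
For $w=0^{j_0}1\cdots1\,0^{j_r}$ with $r\ge1$, we get
$$\|B_w\|^2\asymp2^{-j_0-j_r}\prod_{0<i<r}p(j_i)\asymp P_\beta(w).$$
For $w=0^j$, both sides are $\asymp2^{-j}$. Lemma 1 gives a Born model.

Now suppose that $s$ is irrational and that a Born model of dimension $d$ exists. Let $\psi$ be the invertible part of $\phi_0$ in its Fitting decomposition. Evaluating $P_\beta(10^j1)$ gives
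$$2^j-2^{sj}+1=\Psi\big((2\psi)^j\big)\qquad(j\ge d),$$
where $\Psi$ is a non-negative real quadratic form.

The identity $x-y+1=\Psi(h)$ persists on the Zariski closure of the triples $(2^j,2^{sj},(2\psi)^j)$, which is a group. Since $2$ and $2^s$ are multiplicatively independent, its projection to the first two coordinates is Zariski dense. The projection therefore contains every pair of positive numbers. This contradicts $x-y+1\ge0$, and proves the claim.

For each $d$, the set $\{\beta:b(P_\beta)\le d\}$ is semialgebraic, by the equivalence test used for Corollary 5.1. By the claim it is countable, and hence finite. Infinitely many $\beta$ have finite Born dimension, so these dimensions are unbounded. ∎
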